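\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Stochastic dominance and multivariate rank dependent utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rank dependent utility extends to multivariate risks if quantiles are replaced with optimal transport maps from a reference distribution $\mu$. We ask which of these preferences respect first order stochastic dominance. Suppose there are at least three attributes and $\mu$ has a positive, continuous, bounded density on a convex domain, with a decay condition at infinity. We show that every continuous, law invariant, $\mu$-comonotonic additive functional on bounded prospects that respects dominance is a linear function of the mean plus a multiple of the maximal correlation with $\mu$. Neither convexity nor risk aversion is assumed. With a smooth rank dependent utility index of at most linear growth in the rank, only expected utility plus a multiple of the maximal correlation survives. With two attributes the first conclusion fails. For a uniform reference on a convex domain and $C^1$ weights with constant normal component on each flat side, we characterize respect for dominance by a divergence condition and a condition on inscribed triangles.
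\end{abstract}

\maketitle

\section*{Introduction}

Rank dependence was introduced to reconcile probability weighting with stochastic dominance. A decision maker who distorts the probability of each outcome separately sometimes prefers a prospect that pays less in every state \cite{Fishburn}. Quiggin \cite{Quiggin} and Yaari \cite{Yaari87} removed this defect by weighting quantiles instead. Every nonnegative weight function then gives a monotone preference, and its shape is free to express pessimism, optimism, or a taste for both insurance and lottery tickets.

Galichon and Henry \cite{GH} extended Yaari's theory to random vectors. The quantile $Q_X$ of a prospect $X$ becomes the optimal transport map from a reference distribution $\mu$, and $X$ is evaluated by
\begin{equation}\label{eq:dual}
\Phi_\phi(X)=\int\phi(u)\cdot Q_X(u)\,d\mu(u).
\end{equation}
Charpentier, Galichon and Henry \cite{CGH} compared risk attitudes in this model, and proposed the derivation of its risk premia as the next step. A prior question is whether the model still does what rank dependence was designed for. Nonnegative weights ensure that $X$ is preferred to $Y$ when $Q_X\ge Q_Y$. In several dimensions, however, $X\ge Y$ does not imply $Q_X\ge Q_Y$.

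We answer this question in dimension $d\ge3$, for bounded prospects and reference distributions that satisfy Assumption~\ref{ass:ref} below. These include the uniform distribution on any convex body and all nondegenerate Gaussians. Theorem~\ref{thm:dual} shows that a continuous, law invariant, $\mu$-comonotonic additive functional respects stochastic dominance if and only if it equals $\Phi_\phi$ for a nonnegative weight of the form $\phi(u)=\alpha u+b$, with $\alpha$ a scalar. Yaari's weight function is thus reduced to a single coefficient of risk aversion. Theorem~\ref{thm:general} treats the general form $\int w(u,Q_X(u))\,d\mu(u)$, the counterpart of the models of Quiggin \cite{Quiggin} and Green and Jullien \cite{GJ}, for smooth $w$ of at most linear growth in $u$. Only expected utility plus a multiple of the maximal correlation with $\mu$ survives. With a Gaussian reference, only expected utility does.

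The restriction $d\ge3$ in Theorem~\ref{thm:dual} is necessary. In the plane, take a uniform reference on a convex domain, and $C^1$ weights with constant normal component on each flat side. Theorem~\ref{thm:plane} determines which of these weights respect dominance. On the disc they give an infinite dimensional family of functionals.

Maximal correlation was proposed as a risk measure by R\"uschendorf \cite{Rusch}. Ekeland, Galichon and Henry \cite{EGH} characterized it among \emph{subadditive} comonotonic functionals, and Galichon and Henry \cite{GH} derived affine weights from \emph{risk aversion}. These are the results closest to ours. We make neither assumption, and find that monotonicity alone forces a comonotonic additive decision maker to be globally risk averse or globally risk seeking.

Our results also bear on the stability of transport quantiles. Their influence function at regular distributions is obtained in \cite{GSWA}, weak norm stability of the potentials near a smooth one in \cite{GMS}, and the sharp uniform H\"older exponent of the whole map in \cite{OpenAI}. We show that for $d\ge3$ no linear statistic (\ref{eq:dual}), however smooth its weight, is Lipschitz in the $1$-Wasserstein distance unless it combines the mean and the maximal correlation.

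The proof uses Machina's local utility \cite{Machina}. We compute marginal utilities at lotteries whose outcomes have widely separated scales, a device related to the passage from Brenier's map to Knothe's in \cite{CGS}. These marginal utilities turn out to be velocities of moving polytopes. When $d\ge3$, repeated cutting of such a polytope produces velocities of either sign and any size, unless the motion is a translation.

Section~\ref{sec:local} computes the local utility of lotteries, and Section~\ref{sec:cuts} contains the geometric argument. Section~\ref{sec:main} proves Theorems~\ref{thm:dual} and~\ref{thm:general}. Section~\ref{sec:plane} treats bivariate risks. Section~\ref{sec:premia} derives risk premia and comparisons of risk aversion.

\subsection*{Notation and basic definitions}
Throughout, $d\ge2$, vectors are ordered componentwise, and $dS$ denotes area on a hyperplane. The following assumption is always in force.

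\begin{assumption}[Reference distribution]\label{ass:ref}
The density $\rho$ of $\mu$ is positive and continuous on an open convex set $\Omega\subseteq\R^d$, vanishes elsewhere, and satisfies $\rho(u)\le C(1+|u|)^{-d-2}$.
\end{assumption}

A \emph{prospect} is a bounded random vector in $\R^d$, and a \emph{lottery} is a prospect with finitely many values. Let $U$ have law $\mu$. For each prospect $X$ there is a Lipschitz convex \emph{potential} $V$ on $\R^d$ such that $\nabla V(U)$ has the law of $X$. The \emph{$\mu$-quantile} $Q_X=\nabla V$ is $\mu$-almost everywhere unique \cite{Brenier,McCann}. The \emph{maximal correlation}
\[
\varrho(X)=\E[U\cdot Q_X(U)]
\]
is the maximum of $\E[\tilde U\cdot\tilde X]$ over all couplings of $\mu$ with the law of $X$.

\begin{definition}
A real valued, law invariant functional $\Phi$ on prospects is
\begin{itemize}
\item \emph{monotone}, or \emph{respects stochastic dominance}, if $X\ge Y$ almost surely implies $\Phi(X)\ge\Phi(Y)$;
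\item \emph{continuous} if $\Phi(X_n)\to\Phi(X)$ whenever the $X_n$ are uniformly bounded and converge in distribution to $X$;
\item \emph{$\mu$-comonotonic additive} if $\Phi(Q_X(U)+Q_Y(U))=\Phi(X)+\Phi(Y)$ for all $X,Y$.
\end{itemize}
\end{definition}

All functionals below are law invariant. For $\phi\in L^1(\mu)$, the functional $\Phi_\phi$ is $\mu$-comonotonic additive. It is also continuous, because compactness of the potentials and uniqueness give $Q_{X_n}\to Q_X$ in $\mu$-measure.

\section{Local utility of lotteries}\label{sec:local}

Consider a lottery with distinct outcomes $x_0,\dots,x_k$ and positive probabilities $p_0,\dots,p_k$. It has a potential $V(u)=\max_i(x_i\cdot u-\psi_i)$, and the intercepts $\psi$ are unique once we set $\psi_0=0$. The \emph{cell} $C_i\subset\R^d$ is the open polyhedron where the $i$-th term is strictly largest, so that $\mu(C_i)=p_i$. Put $F_{ij}=\bar C_i\cap\bar C_j$.

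Let $W(u,x)$ be $C^1$ in $x$. Assume that $W$ and $\nabla_xW$ are continuous for $u\notin\partial\Omega$, and bounded by a multiple of $(1+|u|)^{-d-1}$ locally uniformly in $x$. Define
\[
G(x,p)=\sum_i\int_{C_i}W(u,x_i)\,du .
\]

\begin{lemma}[Local and marginal utility]\label{lem:local}
The function $G$ is $C^1$, and $(x,p)\mapsto(x,\psi)$ is a $C^1$ change of variables. There are numbers $v_i$, unique up to a common constant, such that the functions
\[
r_{ij}(u)=\frac{W(u,x_i)-W(u,x_j)-(v_i-v_j)\rho(u)}{|x_i-x_j|}
\]
satisfy
\begin{equation}\label{eq:balance}
\sum_{j\ne i}\int_{F_{ij}}r_{ij}\,dS=0\quad\text{for all }i.
\end{equation}
With probabilities held fixed,
\begin{equation}\label{eq:marginal}
\nabla_{x_i}G=\int_{C_i}\nabla_xW(u,x_i)\,du+\sum_{j\ne i}\int_{F_{ij}}u\,r_{ij}\,dS .
\end{equation}
\end{lemma}

The $v_i$ are the values of Machina's local utility at the outcomes. The differentiation of cell masses is standard in semi-discrete transport; see \cite{KMT}.

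\begin{proof}[Proof of Lemma~\ref{lem:local}]
The hyperplane on which terms $i$ and $j$ agree meets $\Omega$, since it separates two cells of positive mass. It therefore meets $\partial\Omega$ in a set of zero area. For fixed $i$ these hyperplanes are distinct, since otherwise one of three cells would be empty. By dominated convergence, the integrals over the $F_{ij}$ are continuous in $(x,\psi)$.

A variation $(\delta x_i,\delta\psi_i)$ moves $F_{ij}$ outward from $C_i$ by $(u\cdot\delta x_i-\delta\psi_i)/|x_i-x_j|$. By Fubini's theorem, the integrals over cells are $C^1$, with the corresponding boundary terms as derivatives. In particular, $-\partial p/\partial\psi$ is the Laplacian of the graph with weights $\int_{F_{ij}}\rho\,dS/|x_i-x_j|$. This graph is connected because $\Omega$ is convex. Hence the inverse function theorem applies, and (\ref{eq:balance}) has a solution that is unique up to a constant.

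At fixed $p$, the variation of $G$ equals that of $\sum_i\int_{C_i}(W(u,x_i)-v_i\rho)\,du$ with the $v_i$ frozen. The terms in $\delta\psi$ vanish by (\ref{eq:balance}), and the others give (\ref{eq:marginal}).
\end{proof}

\begin{proposition}[A monotone family]\label{prop:family}
Let $h\in C^1(\R^d)$ and $\alpha\in\R$. The functional $\E h(X)+\alpha\varrho(X)$ is monotone if and only if $\nabla h(x)+\alpha u\ge0$ for all $x\in\R^d$ and $u\in\Omega$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:family}]
The functional is the maximum (if $\alpha\ge0$) or the minimum (if $\alpha\le0$) of $\E[h(X)+\alpha\tilde U\cdot X]$ over couplings. This gives sufficiency.

Conversely, take $W=(h(x)+\alpha u\cdot x)\rho$. The choice $v_i=h(x_i)+\alpha\psi_i$ makes $r_{ij}$ vanish on $F_{ij}$. Thus $\nabla_{x_0}G=\int_{C_0}(\nabla h(x_0)+\alpha u)\,d\mu$. Here $x_0$ is arbitrary, and $C_0$ can be any small simplex in $\Omega$.
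\end{proof}

\section{Marginal utility and moving polytopes}\label{sec:cuts}

\subsection{Lotteries with separated scales}
Take $W(u,x)=\xi(u)\cdot x$ in Lemma~\ref{lem:local}. The functional (\ref{eq:dual}) corresponds to $\xi=\rho\phi$.

\begin{definition}[Cuts, speeds and drift]\label{def:cuts}
Let $g_j(u)=a_j\cdot u-t_j$, with $|a_j|=1$, for $j=1,\dots,k$. Put $P_0=\R^d$, $P_j=P_{j-1}\cap\{g_j<0\}$, and $F_i^j=\bar P_j\cap\{g_i=0\}$ for $i\le j$. These \emph{cuts} are \emph{admissible} if each $\{g_j=0\}$ meets $\Omega\cap P_{j-1}$ and $P_k$ is bounded. Their \emph{speeds} $c_j$ solve the triangular system
\begin{equation}\label{eq:speeds}
\sum_{i\le j}\int_{F_i^j}(c_i\rho-a_i\cdot\xi)\,dS=0,\qquad j=1,\dots,k.
\end{equation}
Their \emph{drift} is
\begin{equation}\label{eq:drift}
J=\frac1{\mu(P_k)}\Big[\int_{P_k}\xi\,du+\sum_{i\le k}\int_{F_i^k}u\,(c_i\rho-a_i\cdot\xi)\,dS\Big].
\end{equation}
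\end{definition}

To interpret this, let the mass of $\mu$ flow with flux $\xi$. Each hyperplane moves parallel to itself so as to conserve the mass of $P_j$. Then $J$ is the velocity of the barycenter of $P_k$.

\begin{proposition}[Drift as marginal utility]\label{prop:drift}
For admissible cuts, consider the lottery with potential $\max(0,\eta g_1,\eta^2g_2,\dots,\eta^kg_k)$, and let $x_0=0$. Then $\nabla_{x_0}G/p_0\to J$ as $\eta\downarrow0$. In particular, $J\ge0$ if $G$ is monotone.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
The other outcomes are $x_j=\eta^ja_j$. We have $C_0=P_k$, and $C_j$ tends to $P_{j-1}\cap\{g_j>0\}$. So all cells have positive mass for small $\eta$.

Write $v_0=0$ and $v_j=\eta^jc_j^\eta$. Then $F_{0i}=F_i^k$ and $r_{0i}=c_i^\eta\rho-a_i\cdot\xi$. For $1\le i<l$,
\[
r_{li}=\frac{(c_i^\eta-\eta^{l-i}c_l^\eta)\rho-(a_i-\eta^{l-i}a_l)\cdot\xi}{|a_i-\eta^{l-i}a_l|},
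\]
and $F_{li}$ tends to $F_i^{l-1}\cap\{g_l\ge0\}$, up to a set of zero area.

Add the equations (\ref{eq:balance}) of the cells $0,j+1,\dots,k$. The terms between these cells cancel. The resulting linear system for $c^\eta$ converges, coefficient by coefficient, to (\ref{eq:speeds}), whose diagonal is positive. Hence $c^\eta\to c$, and (\ref{eq:marginal}) gives the claim.
\end{proof}

\subsection{Volume preserving motions}
We now study Definition~\ref{def:cuts} in the model case $\rho\equiv1$, $\xi\equiv0$, where the $a_i$ need not be unit vectors.

A bounded polytope $\Pi=\{y:a_i\cdot y<t_i\text{ for all }i\}$ with speeds $c_i$ is \emph{balanced} if its volume has zero derivative when each $t_i$ moves at speed $c_i$. We may cut $\Pi$ by a hyperplane that meets it, keep one side, and give the new facet the unique speed that balances this side. Finitely many such operations produce a \emph{descendant} of $\Pi$. Its drift is the velocity of its barycenter.

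A vertex is \emph{simple} if it lies on exactly $d$ facets. Its \emph{velocity} is then the vector $J$ with $a_i\cdot J=c_i$ for these facets. All these notions are preserved by affine changes of coordinates. Replacing each $c_i$ with $c_i+a_i\cdot b$ adds $b$ to all velocities and drifts.

\begin{proposition}[Rigidity of balanced polytopes]\label{prop:flat}
Let $d\ge3$, and let $\Pi$ be a balanced polytope whose vertices are all simple. Suppose the drifts of all its descendants lie in a closed convex set $\mathcal K$ that contains no line. Then there is a vector $b$ such that $c_i=a_i\cdot b$ for every facet of $\Pi$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Cut off a small simplex at a simple vertex of a descendant. To be balanced, the simplex must translate with that vertex. So the velocity of every such vertex is a drift, and lies in $\mathcal K$.

It suffices to show that adjacent vertices of $\Pi$ have the same velocity. Suppose two do not. The difference of their velocities is parallel to the edge joining them, so the length $L$ of this edge changes at a rate $\dot L\ne0$.

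\emph{Step 1: a triangular face that changes size.} Choose coordinates in which the facets containing the edge are $y_1=0,\dots,y_{d-1}=0$, are at rest, and have $\Pi$ on their positive side. Make the cut $y_1+\dots+y_{d-1}<\delta$ with $\delta$ small. The result is a prism with simple vertices and volume $\delta^{d-1}(L+\kappa\delta)/(d-1)!$, for a constant $\kappa$. Balance forces $\dot\delta\ne0$.

Each end of the prism is a $(d-1)$-simplex of size proportional to $\delta$. Since $d\ge3$, the prism has a triangular face $T=ABC$. This face moves with a velocity field $J(y)=\lambda y+\mathrm{const}$, where $\lambda=\dot\delta/\delta\ne0$.

\emph{Step 2: a sloping roof.} Let $m=d-2\ge1$. Choose new coordinates $(y,z)\in\R^2\times\R^m$ in which the facets containing $T$ are $z_1=0,\dots,z_m=0$, are at rest, and have the prism on their positive side. Let $\ell$ be an affine function that is positive on $T$, with $\ell_A\ne\ell_B$. Make the cut $\sum z_i<\eps\ell(y)$.

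After division of $z$ by $\eps$, the resulting polytope converges as $\eps\to0$ to
\[
\hat T=\Big\{y\in T,\ z_i>0,\ \sum z_i<\ell(y)\Big\}.
\]
Its speeds converge too. So do the speeds and the drift of the descendant given by any fixed sequence of cuts of $\hat T$. Undoing the rescaling multiplies the $z$-component of the drift by $\eps$. Therefore every descendant of $\hat T$ has a drift $(J^y,J^z)$ with $(J^y,0)\in\mathcal K$. In particular, the velocities of its simple vertices on $\{z=0\}$ lie in $\mathcal K$.

Let $\dot\ell$ be the speed of the roof $\sum z_i=\ell(y)$, and put $j(y)=\dot\ell+\nabla\ell\cdot J(y)$. Then $j=\lambda\ell+\beta$ for a constant $\beta$. The volume of $\hat T$ is $\int_T\ell^m/m!$, so balance reads
\[
\int_T\big(2\lambda\ell^m+m\ell^{m-1}j\big)\,dy=0 .
\]
Let $H_n$ denote the sum of all monomials of degree $n$ in its arguments. Barycentric coordinates give
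\[
\int_T\ell^n\,dy=\frac{2|T|}{(n+1)(n+2)}H_n(\ell_A,\ell_B,\ell_C).
\]
Balance is therefore $\lambda H_m(\ell_A,\ell_B,\ell_C)+\beta H_{m-1}(\ell_A,\ell_B,\ell_C)=0$. It follows that
\begin{equation}\label{eq:j}
j_A=-\lambda\frac{H_m(\ell_B,\ell_C)}{H_{m-1}(\ell_A,\ell_B,\ell_C)},\qquad
j_B=-\lambda\frac{H_m(\ell_A,\ell_C)}{H_{m-1}(\ell_A,\ell_B,\ell_C)}.
\end{equation}

\emph{Step 3: alternating cuts.} We now use cuts that depend only on $y$. They leave $\dot\ell$ unchanged, and (\ref{eq:j}) holds for each new base triangle with its own rate $\lambda$.

Replace $ABC$ with $ABC'$, where $C'$ lies on $CA$, near $A$. This preserves the velocity $J_A$. Then replace $ABC'$ with $ABC''$, where $C''$ lies on $C'B$, near $B$. This preserves the new $J_B$. By (\ref{eq:j}), the two cuts multiply $j_A$ by
\[
\frac{H_m(\ell_A,\ell_{C'})}{H_m(\ell_B,\ell_{C'})}\cdot\frac{H_m(\ell_B,\ell_{C''})}{H_m(\ell_A,\ell_{C''})}.
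\]
This factor can be made arbitrarily close to
\[
\frac{(m+1)^2\,\ell_A^m\ell_B^m}{H_m(\ell_A,\ell_B)^2},
\]
which is less than $1$ by the arithmetic--geometric mean inequality, because $m\ge1$ and $\ell_A\ne\ell_B$. Repeating the two cuts drives $j_A$ to $0$.

At every stage, $J_B-J_A$ is parallel to $B-A$. So $J_A$ changes only by multiples of $B-A$. With the superscript $0$ denoting initial values, it converges to
\[
J_A^0-\frac{j_A^0}{\ell_B-\ell_A}(B-A),
\]
which therefore lies in $\mathcal K$.

Finally, let $\ell$ tend to the constant $1$, with $\ell_B-\ell_A$ of either sign. The vector $J_A^0$ does not depend on $\ell$, and $j_A^0\to-2\lambda/m\ne0$ by (\ref{eq:j}). Hence $\mathcal K$ contains a whole line, which is a contradiction.
\end{proof}

\section{Stochastic dominance and rank dependent utility}\label{sec:main}

\subsection{Quantile weights}
In this subsection, $\Phi$ is continuous, monotone and $\mu$-comonotonic additive. We do not assume that it has the form (\ref{eq:dual}), so we must allow the weight $\xi$ to be a measure.

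\begin{lemma}[Representation]\label{lem:rep}
There is a finite $\R^d$-valued measure $\xi$ such that $\Phi(\nabla V(U))=\int\nabla V\cdot d\xi$ for all smooth Lipschitz convex $V$. There are also fields $\xi_n\in C_c^\infty$, bounded in $L^1$ and converging to $\xi$ against bounded continuous functions, such that
\[
\Phi(\nabla V(U))=\lim_n\int\nabla V\cdot\xi_n\,du
\]
for all Lipschitz convex $V$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
By additivity and continuity, $\Lambda V=\Phi(\nabla V(U))$ extends linearly to differences of Lipschitz convex functions. By monotonicity, $\Lambda f\ge0$ when $\nabla f\ge0$. Hence $|\Lambda f|\le C\|\nabla f\|_\infty$. The domain of $\Lambda$ contains $C_c^\infty$, as one sees by adding a multiple of $\sqrt{1+|u|^2}$. The Hahn--Banach and Riesz theorems give $\xi$ with $\Lambda f=\int\nabla f\cdot d\xi$ on $C_c^\infty$.

Let $V$ be smooth, Lipschitz and convex. Take a smooth $\omega$ with values in $[0,1]$, equal to $1$ for $|u|\le1$ and to $0$ for $|u|\ge2$, and put $\omega_R=\omega(\cdot/R)$. Take a smooth Lipschitz convex $q$ that vanishes near $0$ and has positive definite Hessian for $1\le|u|\le2$. Put $q_R=C'Rq(\cdot/R)$. For $C'$ large and all $R\ge1$, both $q_R$ and $q_R+(1-\omega_R)V$ are convex. Their gradients are uniformly bounded and tend to $0$ pointwise. Continuity gives $\Lambda((1-\omega_R)V)\to0$, which proves the first assertion.

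For the second, restrict $\xi$ to the ball of radius $n$ and convolve it with an even mollifier $\eta_n$. Then $\int\nabla V\cdot\xi_n\,du=\Lambda(V*\eta_n)+o(1)$, which tends to $\Lambda V$ by continuity.
\end{proof}

Translate a sequence of cuts by a vector $z$, so that $g_j$ becomes $g_j(\cdot-z)$. By (\ref{eq:speeds}), the factor $u$ in (\ref{eq:drift}) may be replaced with $u-z$. As functions of $z$, the speeds and the components of the drift are then finite sums of terms
\[
\kappa(z)\int\xi^l(z+y)\,\sigma(dy).
\]
Here $\xi^l$ is a component of $\xi$, the function $\kappa$ is continuous, and $\sigma$ is a signed measure whose variation on unit balls is uniformly bounded. We call such a sum a \emph{filter} of $\xi$. In the same way, $\nabla_{x_0}G$ at the potential $V(\cdot-z)$ is a filter when $C_0$ is bounded.

When $\xi$ is a measure, we read each term as the Radon measure in $z$ that assigns to a test function $\chi\in C_c$ the value
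\[
\int\Big[\int(\chi\kappa)(u-y)\,\sigma(dy)\Big]\xi^l(du).
\]
The bracket is bounded and continuous in $u$. So a filter of $\xi$ is the vague limit of the same filter of $\xi_n$. Dominated convergence also gives the following rule.

\medskip\noindent
(L) \emph{Suppose the $\kappa$ converge locally uniformly, and the $\sigma$ converge vaguely with a common bound on unit balls. Then the filters of $\xi$ converge vaguely. In particular, nonnegativity passes to the limit.}

\begin{lemma}[Nonnegative drift]\label{lem:sign}
On any open set of $z$ where the translated cuts are admissible, each component of the drift is a nonnegative measure.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Fix a lottery with $C_0$ bounded. Let $x^s$ be obtained from $x$ by raising one coordinate of $x_0$ by a small $s>0$. Let $G_n$ be the function $G$ for $W=\xi_n\cdot x$, and let $D_n(x,\psi)$ be the corresponding component of $\nabla_{x_0}G_n$. For a test function $\chi\ge0$ on the open probability simplex, Lemma~\ref{lem:local} gives
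\[
\int\chi(p)\,[G_n(x^s,p)-G_n(x,p)]\,dp=\int_0^s\!\!\int\chi_t(\psi)D_n(x^t,\psi)\,d\psi\,dt,
\]
where $\chi_t=\chi(p)\,|\det\partial p/\partial\psi|$ is evaluated at $x^t$.

By (\ref{eq:balance}), (\ref{eq:marginal}) and Fubini's theorem, the inner integral has the form $\int K_t(u)\cdot\xi_n(u)\,du$. The kernel $K_t(u)$ is a sum of integrals over the sets $\{\psi:u\in C_0\}$ and $\{\psi:u\in F_{ij}\}$. The integrands are continuous in $(t,\psi)$ and compactly supported in $\psi$. The sets are fixed cones translated by $((x_i-x_0^t)\cdot u)_{i\ge1}$. A factor $u$ occurs only when $u\in\bar C_0$, where it is bounded. Thus $K$ is bounded and jointly continuous.

Let $n\to\infty$. The left side has a nonnegative limit, by Lemma~\ref{lem:rep} and monotonicity. Dividing by $s$ and letting $s\to0$ gives $\int K_0\cdot d\xi\ge0$. In other words,
\[
\lim_n\int\chi_0(\psi)D_n(x,\psi)\,d\psi\ge0
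\]
for every test function $\chi_0\ge0$ on the set of $\psi$ whose cells all have positive mass.

Translation by $z$ adds $(x_i-x_0)\cdot z$ to $\psi_i$. Take for $\chi_0$ the density of $\psi'+((x_i-x_0)\cdot z)_{i\ge1}$, where $z$ and $\psi'$ are independent with continuous, compactly supported densities. Let the law of $\psi'$ concentrate at the given $\psi$. By (L), the filter $\nabla_{x_0}G$ is nonnegative.

Apply this to the lotteries of Proposition~\ref{prop:drift}. In its proof, the area measures on the facets converge vaguely, and the coefficients converge locally uniformly in $z$. So (L) applies again and gives the result.
\end{proof}

\subsection{The dual theory}

\begin{theorem}[Stochastic dominance and comonotonic additivity]\label{thm:dual}
Let $d\ge3$, and let $\mu$ satisfy Assumption~\ref{ass:ref}. A law invariant functional $\Phi$ on bounded prospects is continuous, monotone and $\mu$-comonotonic additive if and only if
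\[
\Phi(X)=\alpha\varrho(X)+b\cdot\E X
\]
for some $\alpha\in\R$ and $b\in\R^d$ such that $\alpha u+b\ge0$ for all $u\in\Omega$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Sufficiency follows from Proposition~\ref{prop:family}. For necessity, take $\xi$ from Lemma~\ref{lem:rep}. For $a\ne0$, consider the filter on $\Omega$
\[
c(a)(z)=\int_{z+a^\perp}a\cdot\xi\,dS\Big/\int_{z+a^\perp}\rho\,dS,
\]
and put $c(0)=0$. For $|a|=1$ this is the speed of a first cut through $z$. We show that $c(a)$ is linear in $a$.

\emph{Step 1: concurrent cuts move together.} Fix a plane $E\subset\R^d$, with unit vectors $e_\theta$ and normals $n_\theta=e_{\theta+\pi/2}$. Let $D_\theta=\R_+e_\theta+E^\perp$, and put
\[
M_\theta(z)=\int_{z+D_\theta}\rho\,dS,\qquad \Psi_\theta(z)=\int_{z+D_\theta}n_\theta\cdot\xi\,dS .
\]
Take angles $\theta_0<\theta_3<\theta_2<\theta_1=\theta_0+\pi$. Let $a_i=n_{\theta_i}$ for $i=1,2,3$, and let $a_4,\dots,a_{d+1}$ be an orthonormal basis of $E^\perp$. Make these $d+1$ cuts through the same point $z\in\Omega$. Each meets the preceding cone, so (\ref{eq:speeds}) defines their speeds $c_1,\dots,c_{d+1}$ as measures in $z$.

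The vector $a_2$ is a positive combination of $a_1$ and $a_3$. Take $t_2=-1$ and $t_j=0$ for the other $j\le d+1$. Then all $d+1$ hyperplanes carry facets of the polyhedron $\{a_j\cdot y<t_j\}$. One more cut, beyond its vertices, gives a bounded polytope $\Pi$ with simple vertices. Continue with any finite sequence of cuts of $\Pi$.

Now apply Lemma~\ref{lem:sign} to the cuts $a_j\cdot(u-z)-\eps t_j$. They are admissible for small $\eps$, locally uniformly in $z\in\Omega$. Let $\eps\to0$ and use (L).
\begin{itemize}
\item The first $d+1$ speeds converge to $c_1,\dots,c_{d+1}$.
\item Divide each later equation (\ref{eq:speeds}) by $\eps^{d-1}\rho(z)$. The terms in $\xi$ cancel in the limit, because $\sum_i|F_i|a_i=0$ for the facets $F_i$ of any bounded polytope. What remains is the condition that the descendant be balanced.
\item In (\ref{eq:drift}), written with $u-z$, the terms in $\xi$ also cancel in the limit. Indeed, $\sum_i\int_{F_i}y\,a_i^\top dS$ is the volume times the identity matrix. What remains is the drift of the descendant.
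\end{itemize}
That drift has the form $\sum_{j\le d+1}c_jL_j$, with constant vectors $L_j$ depending on the descendant. Its components are therefore nonnegative measures.

Replace the $c_j$ and the $\Psi_{\theta_i}$ with their densities with respect to one positive Radon measure that dominates them all. An intersection of closed half-spaces of $\R^{d+1}$ is the intersection of countably many of them. Hence, for almost every $z$, the polytope $\Pi$ with speeds $c_j(z)$ satisfies the hypothesis of Proposition~\ref{prop:flat} with $\mathcal K=\R^d_+$. So $c_i(z)=a_i\cdot b$ for $i=1,2,3$ and some $b\in E$.

For $i\le3$, the first $i$ concurrent cuts leave the wedge between $z+D_{\theta_0}$ and $z+D_{\theta_i}$. Put $q_\theta=M_\theta(z)n_\theta$. The first three equations (\ref{eq:speeds}) now read
\begin{equation}\label{eq:four}
b\cdot q_{\theta_i}-\Psi_{\theta_i}(z)=b\cdot q_{\theta_0}-\Psi_{\theta_0}(z),\qquad i=1,2,3.
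\end{equation}
Thus, at these four angles, $\Psi_\theta(z)$ is an affine function of $q_\theta$.

\emph{Step 2: linearity.} Restrict $z$ to a compact subset of $\Omega$. There $M_\theta(z)$ lies between two positive constants. Let $\Theta$ be a finite set of angles, invariant under $\theta\mapsto\theta+\pi$, with small mesh. Apply Step~1 to all choices of angles in $\Theta$, with a common dominating measure, and fix a typical $z$.

The points $q_{\theta_0},q_\theta,q_{\theta_0+\pi}$ are not collinear when $\theta_0<\theta<\theta_0+\pi$. So, by (\ref{eq:four}), a single affine function fits all angles of $\Theta$ in $[\theta_0,\theta_0+\pi]$. Two consecutive such intervals share two nearly opposite angles and a third that is nearly perpendicular to them. By the bounds on $M$, the three corresponding points $q_\theta$ are not collinear if the mesh is small. Hence one affine function, with slope $b$, fits all of $\Theta$. For $\theta\in\Theta$ we obtain
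\[
c(n_\theta)(z)=\frac{\Psi_\theta(z)-\Psi_{\theta+\pi}(z)}{M_\theta(z)+M_{\theta+\pi}(z)}=b\cdot n_\theta .
\]
The plane $E$ is arbitrary, and $\Theta$ can contain any three given directions. Since $c(sa)=sc(a)$ for real $s$, we conclude that $c(a+a')=c(a)+c(a')$.

\emph{Step 3: identification.} Write $c(a)=a\cdot B$, where $B$ is a vector measure on $\Omega$. The distributional derivative of $c(a)$ vanishes in every direction orthogonal to $a$. So $DB=\alpha I$ for a scalar distribution $\alpha$. For $i\ne j$ we have $\partial_j\alpha=\partial_i\partial_jB_i=0$. Thus $\alpha$ is constant, and $B$ has Lebesgue density $\alpha z+b$ for a constant vector $b$.

Put $\zeta=\xi-(\alpha u+b)\mu$ and $\Phi'=\Phi-\alpha\varrho-b\cdot\E$. For $a\ne0$, let $m_a$ be the image of $a\cdot\zeta$ under $u\mapsto a\cdot u$. The identity $c(a)=a\cdot(\alpha z+b)$ says that $m_a$ vanishes on the open interval $I_a=a\cdot\Omega$.

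For smooth, bounded, nondecreasing $f$, we have $\Phi'(af(a\cdot U))=\int f\,dm_a$. Let $f$ tend to $1_{[t,\infty)}$ with $t\ge\sup I_a$, or to $-1_{(-\infty,t]}$ with $t\le\inf I_a$. Continuity of $\Phi'$ shows that $m_a$ also vanishes outside $I_a$.

Hence $a\cdot\int e^{-ia\cdot u}\,d\zeta=0$ for all $a$, that is, $\dv\zeta=0$ on $\R^d$. For smooth Lipschitz convex $V$, and $\omega_R$ as in Lemma~\ref{lem:rep},
\[
\Phi'(\nabla V(U))=\lim_{R\to\infty}\int\nabla(\omega_RV)\cdot d\zeta=0 .
\]
Mollification and continuity give $\Phi'=0$. The inequality $\alpha u+b\ge0$ follows from Proposition~\ref{prop:family}.
\end{proof}

\begin{remark}
Restricting attention to prospects with a density, as in \cite{CGH}, does not restore monotonicity. By continuity, a strict violation persists when the same small, bounded, independent noise is added to both prospects.
\end{remark}

For $d\ge3$, suppose $\phi\in L^1(\mu)$ and $\Phi_\phi$ is monotone. Applying Theorem~\ref{thm:dual} to the lotteries $a1_{\{a\cdot U>t\}}$ gives
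\begin{equation}\label{eq:regress}
\E[a\cdot\phi(U)\mid a\cdot U]=\alpha\,a\cdot U+a\cdot b\quad\text{for all }a.
\end{equation}

\subsection{General rank dependent utility}
We now let the utility of an outcome depend nonlinearly on both the outcome and its rank.

\begin{theorem}[Monotone rank dependent utility]\label{thm:general}
Let $d\ge3$, and let $\mu$ satisfy Assumption~\ref{ass:ref}. Let $w\in C^\infty(\Omega\times\R^d)$ satisfy $|w|+|\nabla_xw|\le C(1+|u|)$, locally uniformly in $x$. The functional $\Phi(X)=\E\,w(U,Q_X(U))$ is monotone on bounded prospects if and only if
\[
\Phi(X)=\E h(X)+\alpha\varrho(X)
\]
for a smooth $h$ and a constant $\alpha$ such that $\nabla h(x)+\alpha u\ge0$ for all $x\in\R^d$ and $u\in\Omega$. In particular, if $\Omega=\R^d$, a monotone $\Phi$ is an expected utility.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Proposition~\ref{prop:family}, it suffices to derive the form of a monotone $\Phi$.

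\emph{Step 1: lotteries with three outcomes.} Fix $x\in\R^d$ and $\delta>0$. Take a unit vector $a$ with strictly positive coordinates, and a hyperplane $H=\{a\cdot u=t\}$ that meets $\Omega$. We claim that
\[
\Delta(u)=w(u,x+\delta a)+w(u,x-\delta a)-2w(u,x)
\]
is constant on $H\cap\Omega$.

Take a unit vector $e\perp a$, and $s$ such that $H_s=H\cap\{e\cdot u>s\}$ meets $\Omega$. Consider the lottery with potential
\[
x\cdot u+\max\{\delta|a\cdot u-t|,\ \eps(e\cdot u-s)\},
\]
and let $x_0=x+\eps e$. As $\eps\to0$, the cell $C_0$ collapses and both its facets tend to $H_s$. Apply Lemma~\ref{lem:local} with $W=\rho w$. The limiting adjacency graph is connected, so the differences $v_i-v_j$ converge. Hence
\[
\nabla_{x_0}G\to-\frac1\delta\int_{H_s}u\,(\Delta-\bar\Delta_s)\rho\,dS,
\]
where $\bar\Delta_s$ is the $\rho$-average of $\Delta$ on $H_s$. This vector is nonnegative and orthogonal to $a$, so it vanishes.

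Put $A(s)=\int_H(e\cdot u-s)_+\Delta\rho\,dS$ and $B(s)=\int_H(e\cdot u-s)_+\rho\,dS$. We have shown that $A/B=\bar\Delta_s=A'/B'$ wherever $B>0$. So $\bar\Delta_s$ is constant, and equals the average $\bar\Delta$ over $H$. The function $(\Delta-\bar\Delta)\rho$ therefore has zero integral over every half-space of $H$. By Fourier uniqueness it vanishes, which proves the claim.

\emph{Step 2: the form of $w$.} Let $\delta\to0$. The vector $\nabla_u(a^\top D_x^2w\,a)$ is parallel to $a$ for an open set of $a$. It is quadratic in $a$, so it equals $2(\gamma\cdot a)a$ for all $a$, with $\gamma=\gamma(u,x)$ smooth. Equivalently,
\[
w_{u_kx_ix_j}=\gamma_i\delta_{jk}+\gamma_j\delta_{ik}.
\]
Given $j$ and $l$, choose $i\notin\{j,l\}$. Then $\partial_{x_l}\gamma_j=\partial_{x_i}w_{u_ix_lx_j}=0$, so $\gamma$ depends only on $u$. Since $(\gamma\cdot a)a$ is a gradient in $u$, the function $\gamma\cdot a$ is constant in directions orthogonal to $a$. As in Step~3 of the previous proof, $\gamma=\kappa u+\gamma_0$. Integrating,
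\[
w=\tfrac\kappa2(u\cdot x)^2+(\gamma_0\cdot x)(u\cdot x)+h(x)+\nabla_xw(u,0)\cdot x+w(u,0)
\]
for some smooth $h$.

\emph{Step 3: small risks.} Put $\phi_x=\nabla_xw(\cdot,x)$. The functional
\[
\Phi_{\phi_x}(X)=\lim_{\eps\downarrow0}\frac{\Phi(x+\eps X)-\Phi(x)}\eps
\]
is monotone, so $\phi_x$ satisfies (\ref{eq:regress}). Moreover,
\[
\phi_x-\phi_0=(u\cdot x)(\kappa u+\gamma_0)+(\gamma_0\cdot x)u+\nabla h(x).
\]
Hence there are $\alpha_x$ and $b_x$ such that, for all $a\neq0$ and almost all $t\in a\cdot\Omega$,
\[
(\kappa t+a\cdot\gamma_0)\,\E[x\cdot U\mid a\cdot U=t]=\alpha_xt+a\cdot b_x .
\]
Taking $a=x\ne0$ gives $\kappa=0$ and $\alpha_x=x\cdot\gamma_0$. Taking $a\perp\gamma_0$ then gives $\alpha_x=0$. So $\gamma_0=0$, and $\Phi(X)=\E h(X)+\Phi_{\phi_0}(X)+\mathrm{const}$. Apply Theorem~\ref{thm:dual} to $\Phi_{\phi_0}$, and absorb the linear and constant terms into $h$.
\end{proof}

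\section{Bivariate risks}\label{sec:plane}

When $d=2$ there is no roof in the proof of Proposition~\ref{prop:flat}, and the answer changes. For a nondegenerate triangle $T$, let $\phi_T$ be the unique field of the form $\lambda u+b$ that has the same flux as $\phi$ through each side of $T$. This is the interpolant of Raviart and Thomas \cite{RT}. We call $T$ \emph{inscribed} if its vertices lie on $\partial\Omega$.

\begin{theorem}[Monotone weights in the plane]\label{thm:plane}
Let $\mu$ be uniform on a bounded open convex set $\Omega\subset\R^2$. Let $\phi\in C^1(\R^2;\R^2)$ have constant normal component along each segment contained in $\partial\Omega$, if there are any. Then $\Phi_\phi$ is monotone if and only if
\begin{itemize}
\item[(a)] $\dv\phi$ is constant on $\Omega$, and
\item[(b)] $\phi_T\ge0$ on $T$ for every inscribed triangle $T$.
\end{itemize}
\end{theorem}

The proof of sufficiency adapts Rad\'o's three point lemma for saddle surfaces \cite[Lemma~12.6]{GT} and the planarity argument of Tutte \cite{Tutte}.

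\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Multiplying $\rho$ and $\xi=\rho\phi$ by $|\Omega|$, we may compute with $\rho=1$ on $\Omega$. Under (a), write
\[
\phi=\alpha u+(\partial_2S_0,-\partial_1S_0)\quad\text{on }\bar\Omega.
\]
The function $S_0$ is affine on each boundary segment. We have $\phi_T=\alpha u+(\partial_2\ell_T,-\partial_1\ell_T)$, where $\ell_T$ is the affine function equal to $S_0$ at the vertices of $T$.

\emph{Necessity.} By Proposition~\ref{prop:drift}, all drifts are nonnegative. Suppose $P_k$ is a triangle $T\subset\Omega$. Its sides move with a field $J(u)=\lambda u+b$, and by (\ref{eq:speeds}), $2\lambda$ is the average of $\dv\phi$ on $T$. Its drift is the average of $J+(u-A)\dv(J-\phi)$ on $T$, for any point $A$. Shrinking $T$ to a corner shows that every vertex in $\Omega$ produced by cuts has nonnegative velocity.

Start from a closed triangle $ABC\subset\Omega$, and make the two alternating cuts in Step~3 of the proof of Proposition~\ref{prop:flat}. They change $J_A$ by a multiple of $B-A$. The multiple can be made arbitrarily close to
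\[
\int_0^1(1-2r)\,\dv\phi(A+r(B-A))\,dr .
\]
The two cuts can be repeated indefinitely. So this integral vanishes whenever the coordinates of $B-A$ have opposite signs. Differentiating along the segment in each endpoint shows that $\dv\phi(A)$ and $\dv\phi(B)$ both equal the average of $\dv\phi$ on $[A,B]$. Since such directions span the plane, (a) follows.

Let $T=pqr$ be inscribed, and suppose the open side $pq$ lies in $\Omega$. Cut along $pq$, and then from a point $y$ of this side to $r$. The field $\phi-\phi_T$ has no divergence and no flux through the sides of $T$. By (\ref{eq:speeds}), the vertex $y$ has velocity $\phi_T(y)$. Hence $\phi_T\ge0$ on $[p,q]$. If instead both sides at $p$ lie in $\partial\Omega$, then $\phi_T$ is unchanged when $T$ shrinks toward $p$, and the third side gives $\phi_T(p)\ge0$. So $\phi_T\ge0$ at all three vertices, which proves (b).

\emph{Sufficiency, Step 1: reduction to chords.} It suffices to show that $\nabla_{x_i}G\ge0$ at every lottery. Indeed, two ordered prospects can be rounded down to ordered lotteries. After a small common perturbation of the outcomes, the segment joining these lotteries has distinct outcomes throughout, and continuity concludes.

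Since $G$ is $C^1$, we may assume that no three outcomes are collinear, no point lies in four closed cells, and no point of $\partial\Omega$ lies in three. Let $\Sigma$ be the plane graph formed by $\partial\Omega$ and the \emph{edges} $F_{ij}\cap\bar\Omega$. At each interior vertex three edges meet, at angles smaller than $\pi$.

On the edge $F_{ij}$ we have $r_{ij}=c_{ij}-\phi\cdot n_{ij}$, where $n_{ij}$ is the outward normal of $C_i$ and $c_{ij}=(v_j-v_i)/|x_j-x_i|$. By (\ref{eq:balance}), there is a continuous function $R$ on $\Sigma$ that vanishes on $\partial\Omega$ and has derivative $r_{ij}$ along $F_{ij}$, counterclockwise around $C_i$.

Put $S=S_0+R$. Its derivative along $F_{ij}$ is $c_{ij}-\alpha u\cdot n_{ij}$, so $S$ is affine on each edge. At an interior vertex there is a vector $J$ with $J\cdot(x_j-x_i)=v_j-v_i$ for the three pairs of adjacent cells. So $S$ agrees with a single affine function on the three edges there.

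This gives a maximum principle: \emph{for affine $\ell$, every component of $\{S>\ell\}$ or $\{S<\ell\}$ in $\Sigma$ meets $\partial\Omega$.} Otherwise, consider the points of the component where $|S-\ell|$ is largest, and take an extreme point of their convex hull. Near that point, $S-\ell$ is the restriction of an affine function and has an extremum. It is therefore locally constant on $\Sigma$, which contradicts extremality.

By (\ref{eq:marginal}) and Green's formula, the first component of $\nabla_{x_i}G$ is
\[
\int_{C_i\cap\Omega}\alpha u_1\,du-\oint_{\partial(C_i\cap\Omega)}S\,du_1=\int(\alpha u_1+s)\,|y'-y|\,du_1 .
\]
Here $[y,y']$ is the vertical chord of $C_i\cap\Omega$ at abscissa $u_1$, and $s$ is the difference quotient of $S$ between its ends. The second component is symmetric. So it remains to prove $\alpha y_1+s\ge0$ for chords that do not end at a vertex of $\Sigma$.

Suppose that $\alpha y_1+s<0$. By (b), the ends cannot both lie on $\partial\Omega$. Say $y$ lies inside an edge $e$. Let $\ell$ be the affine function equal to $S$ on $e$ and at $y'$. Then $\partial_2\ell=s$. Put $g=S-\ell$ and $\beta(u)=\alpha(u_1-y_1)$. Condition (b) has the following consequence.

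\medskip\noindent
($*$) \emph{If an affine function with vertical slope $s$ equals $S_0$ at the vertices of an inscribed triangle, then $\beta>0$ at these vertices.}

\medskip
\emph{Step 2: the zeros of $g$ on $\partial\Omega$ are collinear.} Suppose they are not. By ($*$), they all have $\beta>0$, so $\alpha\ne0$. Then $g$ has a constant sign on the arc $L=\partial\Omega\cap\{\beta\le0\}$. Say it is positive; otherwise argue with $-g$.

Let $\theta^*$ be the largest $\theta$ such that $g+\theta\beta\ge0$ on $L$. For $0\le\theta<\theta^*$, the function $g+\theta\beta$ is positive on $L$ and vanishes at $y$. By the maximum principle, it is nonpositive somewhere on the complementary arc. In the limit, $g^*=g+\theta^*\beta$ is nonpositive somewhere on each arc, and positive at their two common endpoints.

For small $\eps>0$, the function $g^*-\eps$ thus has two boundary zeros with $\beta<0$ and two with $\beta>0$. If these four were collinear, $g^*-\eps$ would vanish on a boundary segment containing an endpoint of $L$, which is false. So they contradict ($*$).

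The zero set of $g$ on $\partial\Omega$ is therefore a segment, or has at most two points.

\emph{Step 3: planarity.} Form the union of the chord $[y,y']$ and of all edges on which $g\equiv0$. Let $Z$ be the component of this union that contains the chord. It also contains $e$. So its convex hull has three extreme points $z_1,z_2,z_3$ that are not collinear.

If two edges at an interior vertex have $g\equiv0$, so does the third, and that vertex is not extreme. Each $z_i$ is therefore a leaf of $Z$, of one of three types:
\begin{itemize}
\item a zero of $g$ on $\partial\Omega$;
\item an interior vertex, with $g$ of opposite signs on its other two edges;
\item the point $y'$, inside an edge on which $g$ changes sign.
\end{itemize}
By Step~2, they are not all of the first type. So $g$ takes both signs on $\Sigma$, and hence on $\partial\Omega$. There are then exactly two boundary zeros, and they separate a positive arc from a negative arc. By the maximum principle, $\{g>0\}$ and $\{g<0\}$ are connected.

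These two sets and $Z\setminus\{z_1,z_2,z_3\}$ are disjoint and connected, and each is adjacent to all three $z_i$. This is a $K_{3,3}$ minor of the plane graph $\Sigma\cup[y,y']$, which is impossible.
\end{proof}

\begin{corollary}[The disc and the square]\label{cor:plane}
\leavevmode
\begin{itemize}
\item[(i)] Let $\mu$ be uniform on a disc, let $b$ have strictly positive coordinates, and let $S_0$ be smooth. The weight $b+\eps(\partial_2S_0,-\partial_1S_0)$ gives a monotone functional for all small $\eps$. These functionals span an infinite dimensional space.
\item[(ii)] Let $\mu$ be uniform on $[0,1]^2$. Separable $C^1$ weights $(\phi_1(u_1),\phi_2(u_2))$, as in Yaari \cite{Yaari86}, give a monotone functional if and only if $\phi_i(t)=m_i+\beta_i(t-\frac12)$ with
\[
\min(m_1,m_2)\ge\tfrac12\max(|\beta_1|,|\beta_2|).
\]
\end{itemize}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:plane}]
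(i) If $\ell$ is affine and $|\nabla\ell|$ is large, then $S_0-\ell$ has exactly two critical points on the circle, and so at most two zeros. Hence the gradients $\nabla\ell_T$ are bounded, and (b) holds for small $\eps$. Lotteries with two outcomes recover the restriction of $\eps S_0$ to the circle, up to a constant.

(ii) Condition (a) forces the $\phi_i$ to be affine. Center the square at the origin, and put $\alpha=(\beta_1+\beta_2)/2$ and $\delta=(\beta_1-\beta_2)/2$. Then $S_0=\delta u_1u_2$ up to an affine function.

Let $(B,A)$ be the gradient of the affine interpolant of $u_1u_2$ on an inscribed triangle. The vertices lie on a curve $(u_1-A)(u_2-B)=\mathrm{const}$. If $|A|>\frac12$, this curve is, within the square, the graph of a constant or strictly monotone function. It then cannot contain three boundary points that are not collinear. So $|A|\le\frac12$, and likewise $|B|\le\frac12$.

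We have $\phi_T(u)=(m_1,m_2)+\alpha u+\delta(A,-B)$. Triangles on three corners of the square attain the extreme values of $(u_1,A)$ and of $(u_2,B)$. So (b) reads $m_i\ge(|\alpha|+|\delta|)/2$, which is the stated condition.
\end{proof}

\section{Risk aversion and risk premia}\label{sec:premia}

We return to $d\ge3$. Let $\Gamma(X)=\varrho(X)-\E U\cdot\E X$ be the maximal covariance with $\mu$. It is positive unless $X$ is constant, because the independent coupling is otherwise not optimal.

A nonzero functional in Theorem~\ref{thm:dual} has a nonzero mean weight $\bar\phi=\alpha\E U+b\ge0$. We normalize it so that $\sum_i\bar\phi_i=1$. With $\theta=-\alpha$,
\[
\Phi(X)=\bar\phi\cdot\E X-\theta\,\Gamma(X).
\]
Following \cite{CGH}, we call $Y$ \emph{more dispersed} than $X$ if $Q_Y=Q_X+Q_Z$ for some prospect $Z$. This is a \emph{monotone mean preserving increase in risk} if $\E Z=0$. We call $\tilde\Phi$ \emph{more risk averse} than $\Phi$ if $\tilde\Phi(Y)\le\tilde\Phi(X)$ whenever $Y$ is more dispersed than $X$ and $\Phi(Y)=\Phi(X)$.

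\begin{corollary}[Risk attitudes]\label{cor:premia}
Let $d\ge3$, and let $\Phi$ and $\tilde\Phi$ be normalized, continuous, monotone and $\mu$-comonotonic additive.
\begin{itemize}
\item[(a)] Each of the following is equivalent to $\theta\ge0$: aversion to all mean preserving increases in risk; aversion to the monotone ones; $\Phi(\E X)\ge\Phi(X)$ for a single nonconstant $X$.
\item[(b)] The risk premia of $X$, defined by $\Phi(\E X-\pi)=\Phi(X)$, are the vectors $\pi$ with $\bar\phi\cdot\pi=\theta\,\Gamma(X)$.
\item[(c)] $\tilde\Phi$ is more risk averse than $\Phi$ if and only if they have the same mean weight and $\tilde\theta\ge\theta$.
\end{itemize}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:premia}]
Suppose $\E[Y\mid X]=X$. Couple $U$ optimally with $X$, and independently of $Y$ given $X$. This shows that $\Gamma(Y)\ge\Gamma(X)$. Moreover, $\Gamma$ is $\mu$-comonotonic additive and positive on nonconstant prospects. These facts give (a), and (b) is immediate.

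By additivity, the property in (c) says that $\Phi(Z)=0$ implies $\tilde\Phi(Z)\le0$. Constant $Z$ force the mean weights to agree. Then $\tilde\Phi-\Phi=(\theta-\tilde\theta)\Gamma$, and every nonconstant $Z$ has a translate with $\Phi(Z)=0$.
\end{proof}

The same theorem applies to statistics built from transport quantiles. Recall that Bickel and Lehmann \cite{BL} require a measure of location to be monotone.

\begin{corollary}[Linear statistics]\label{cor:stat}
Let $d\ge3$.
\begin{itemize}
\item[(a)] For $\phi\in L^1(\mu)$, the functional $\Phi_\phi$ is Lipschitz in the $1$-Wasserstein distance on bounded prospects if and only if it equals $\alpha\varrho+b\cdot\E$, with $\alpha u+b$ bounded on $\Omega$.
\item[(b)] For scalar $f\in L^1(\mu)$, the weighted mean $\int fQ_X\,d\mu$ is componentwise monotone only if $f$ is almost everywhere constant. In particular, no properly trimmed mean of $\mu$-quantiles is monotone.
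\end{itemize}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
(a) If $L$ is a Lipschitz constant, both functionals $L\sum_i\E X_i\pm\Phi_\phi(X)$ are monotone, and Theorem~\ref{thm:dual} applies to each. The converse follows from the coupling formula for $\varrho$.

(b) Apply (\ref{eq:regress}) to $\phi=(f,0,\dots,0)$. Taking $a_1=0$ gives $\alpha=0$. Hence $\E[f(U)\mid a\cdot U]=\E f(U)$ for a dense set of $a$. The Fourier transform of $(f-\E f(U))\rho$ therefore vanishes.
\end{proof}

\section*{Conclusion}

With three or more attributes, and under Assumption~\ref{ass:ref}, first order stochastic dominance leaves one parameter of probability weighting in the rank dependent models considered here. In the dual theory, this parameter and the mean weights determine risk premia and all comparisons of risk aversion. With two attributes and a uniform reference there can be infinitely many more parameters.

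Three questions remain. We have not classified monotone weights in the plane for nonuniform references. Assumption~\ref{ass:ref} excludes unbounded densities, such as the spherical uniform distribution used for center-outward quantiles. Finally, the violations of dominance that we find may involve events of very small probability, and we have not estimated their size.

\end{document}
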